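# LOWER BOUNDS OF OPTIMAL ORDER FOR THE CYCLIC SHRINKING PROJECTION METHOD WITH AFFINE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection algorithm of Reich and Tuyen for split feasibility problems with affine sets in Hilbert spaces. For one linear equation it coincides with Craig's conjugate gradient method. It therefore reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the regularity constant. For two linear equations, every fixed index control mapping and unrestricted dimension, we prove that the worst-case order is $\kappa^2\log(1/\varepsilon)$. The same loss occurs for three subspaces visited in a suitable periodic order. Replacing the half-spaces of the algorithm by their boundaries restores the bound $O(\kappa\log(1/\varepsilon))$ for affine problems.

**Key Words and Phrases:** Conjugate gradient method, lower bound, metric projection, multiple output sets, shrinking projection method.

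**2020 Mathematics Subject Classification:** 47J25, 65F10, 90C25, 90C60.

## 1. Introduction

Let $E=E_0,E_1,\dots,E_N$ be real Hilbert spaces. Let $T_i:E\to E_i$ be nonzero bounded linear operators, with $T_0=I$, and let $L_i\subset E_i$ be closed and convex. The split feasibility problem with multiple output sets asks for a point of
$$\Omega:=\bigcap_{i=0}^N T_i^{-1}(L_i),\tag{1.1}$$
which is assumed to be nonempty. The case $N=1$ is due to Censor and Elfving [3], and the general model to Reich, Truong and Mai [11].

In 2024 Reich and Tuyen [12] proposed a hybrid and a shrinking projection algorithm for a more general problem in Banach spaces. Each step examines one constraint, selected by an index control mapping, and produces a half-space containing $\Omega$. The shrinking algorithm, in the manner of [4, 15], projects the initial point $x_0$ onto the intersection of all the half-spaces found so far. They proved strong convergence to $x^\dagger:=P_\Omega x_0$, but gave no rate. In their experiment the shrinking algorithm needed far fewer iterations than its competitors.

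We ask how much the stored half-spaces can be guaranteed to help when the sets $L_i$ are affine. For $\kappa\ge1$, call Problem (1.1) *$\kappa$-regular* if
$$\operatorname{dist}(x,\Omega)\le\kappa\max_{0\le i\le N}\frac{\operatorname{dist}(T_ix,L_i)}{\|T_i\|}\qquad\forall x\in E.\tag{1.2}$$
For a single linear equation, the least such $\kappa$ is the usual condition number. Estimates for projection methods without memory have order $\kappa^2$ (see, for example, [1]), whereas conjugate gradient methods, such as Craig's [5], achieve order $\kappa$.

Projecting onto stored *hyperplanes* is known to be closely related to conjugate gradients [7, 14]. Other accelerations for affine problems appear in [8, 13]. Pang [9] studied acceleration by stored half-spaces. He also obtained sublinear lower bounds for Haugazeau's method [10], which retains only two half-spaces. We know of no earlier lower bound of order $\kappa^2$ for affine problems when every half-space is retained.

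In this paper we prove the following for affine sets (see Section 3).

- The shrinking algorithm is Craig's method for one equation. This is also true for two subspaces if $x_0\in L_0$ (Theorem 3.2).
- Let $\kappa>3$. For two equations and any prescribed index control mapping, every positive sequence with $r_{k+1}\le(1-9/\kappa^2)r_k$ occurs as the sequence of errors at the successive uses of one equation of a $\kappa$-regular problem (Theorem 3.4). This is our main result.
- The same sequences occur for three subspaces, visited in the order $L,L',L,L''$, with identity transfer mappings and $x_0\in L$ (Theorem 3.5).
- The order $\kappa^2$ is never exceeded, and it drops to $\kappa$ if the inequality defining the half-spaces is replaced by an equality (Theorem 3.1).

The idea of prescribing a convergence curve and then constructing the operator comes from the work of Greenbaum, Pták and Strakoš on GMRES [6]. Our construction is different, since it must control which inequalities are active. Section 4 contains consequences for complexity and for the zero point problem of [12], and Section 5 illustrates the size of the bounds.

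## 2. Preliminaries

From now on, each $L_i$ is a closed affine subspace, and $\mathbb N=\{0,1,\dots\}$. A mapping $\mathrm{Ind}:\mathbb N\to\{0,\dots,N\}$ is an *index control mapping with window $M$* if every $M$ consecutive values include all the indices. The *cyclic control* is $\mathrm{Ind}(n)=n\bmod(N+1)$. In Hilbert spaces, Algorithm 8 of [12] takes the following form.

> **Algorithm 1.** Given $x_0\in E$, put $C_0=E$. For $n\ge0$, with $i=\mathrm{Ind}(n)$:
>
> **Step 1.** Put $y_n=T_ix_n$ and $z_n=P_{L_i}y_n$.
>
> **Step 2.** Put $C_{n+1}=\{z\in C_n:\langle T_iz-z_n,y_n-z_n\rangle\le0\}$.
>
> **Step 3.** Put $x_{n+1}=P_{C_{n+1}}x_0$.

> **Algorithm 2.** Proceed as in Algorithm 1, with "$=0$" in place of "$\le0$" in Step 2.

For a finite set $\mathcal G\subset E$, let $\operatorname{cone}\mathcal G$ be the set of its nonnegative combinations, with $\operatorname{cone}\emptyset=\{0\}$. Put $\mathcal G^\circ=\{z:\langle z,g\rangle\le0\ \ \forall g\in\mathcal G\}$.

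**Remark 2.1.** After a translation we may, and always do, assume that $x^\dagger=0$. Then the $L_i$ are linear subspaces and $x_0\perp\Omega$. Put
$$S_i=\|T_i\|^{-1}(I-P_{L_i})T_i,\qquad g_n=S_{\mathrm{Ind}(n)}^*S_{\mathrm{Ind}(n)}x_n.$$
We call $g_n$ the *normal* of step $n$. It matters only up to a positive factor.

Since $z_n\perp y_n-z_n$, we have $C_n=\{g_0,\dots,g_{n-1}\}^\circ$ in Algorithm 1 and $C_n=\{g_0,\dots,g_{n-1}\}^\perp$ in Algorithm 2. A step with $g_n=0$ changes nothing. All the normals are orthogonal to $\Omega$, we have $\|S_i\|\le1$, and (1.2) becomes
$$\|x\|\le\kappa\max_i\|S_ix\|\qquad\forall x\in\Omega^\perp.\tag{2.1}$$

**Lemma 2.2.** (Moreau's decomposition; see, for example, [2, Chapter 6]) *Let $\mathcal G\subset E$ be finite. Then $x=P_{\mathcal G^\circ}x_0$ if and only if*
$$x\in\mathcal G^\circ\quad\text{and}\quad x_0-x\in\operatorname{cone}\{g\in\mathcal G:\langle g,x\rangle=0\}.$$

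In particular, the iterates of both algorithms lie in $\Omega^\perp$. For $m\ge n$ we have $\langle x_0-x_n,x_m\rangle\le0$ and $\langle x_0,x_m\rangle=\|x_m\|^2$. Hence
$$\|x_n-x_m\|^2\le\|x_n\|^2-\|x_m\|^2.\tag{2.2}$$

Next, let $B$ be a bounded, self-adjoint and positive semidefinite operator, and let $x_0\perp\ker B$. The iterates of *Craig's method* are
$$\xi_k=x_0-P_{K_k}x_0,\qquad K_k=\operatorname{span}\{Bx_0,\dots,B^kx_0\},\quad K_0=\{0\}.$$
Thus $\|\xi_k\|$ is the minimum of $\|\pi(B)x_0\|$ over the polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. If $\kappa^{-2}I\le B\le I$ on $(\ker B)^\perp$, then Chebyshev polynomials give the classical estimate
$$\|\xi_k\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|x_0\|.\tag{2.3}$$

**Lemma 2.3.** *Suppose that $\xi_k\ne0$ and put $\varphi_j=B\xi_j$. Then:*

i) *for $j\le k$, we have $\langle\varphi_j,\xi_j\rangle>0$, and $\langle\varphi_j,\xi_l\rangle=0$ whenever $l\ne j$;*

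ii) *$x_0-\xi_{k+1}$ is a combination of $\varphi_0,\dots,\varphi_k$ with positive coefficients;*

iii) *for $l<j\le k$, we have $\langle\varphi_l,\varphi_j\rangle\le0$, with equality if $l<j-1$.*

*Proof.* We have $\varphi_j\in K_{j+1}$ and $\xi_l\perp K_l$. This gives the orthogonality in i) for $l>j$, and the symmetry of $B$ gives it for $l<j$. Since $0\ne\xi_j\perp\ker B$, the number $\rho_j=\langle\varphi_j,\xi_j\rangle$ is positive.

The vectors $\Delta_j=\xi_j-\xi_{j+1}$, $j\le k$, are mutually orthogonal. They are nonzero because $\langle\varphi_j,\Delta_j\rangle=\rho_j$, so they form a basis of $K_{k+1}$. By i),
$$\varphi_j=\rho_j\Big(\frac{\Delta_j}{\|\Delta_j\|^2}-\frac{\Delta_{j-1}}{\|\Delta_{j-1}\|^2}\Big),$$
where the last term is absent for $j=0$. This proves iii). It also gives $\Delta_j=\|\Delta_j\|^2\sum_{l\le j}\varphi_l/\rho_l$, and summing over $j\le k$ proves ii). □

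The next lemma describes a step followed by a second step that examines a subspace $X$.

**Lemma 2.4.** *Let $X\subset E$ be a closed subspace and let $\mathcal G_0\subset\mathcal G$ be finite subsets of $E$. Let $p,q\in X$, $\omega\in X^\perp$ and $g\in E$ satisfy:*

i) *$p,q,q+\omega\in\mathcal G^\circ$, and $p,q,\omega$ are orthogonal to $\mathcal G_0$;*

ii) *$x_0-p\in\operatorname{cone}\mathcal G_0$ and $x_0-q\in g+\omega+\operatorname{cone}\mathcal G_0$;*

iii) *$\langle g,p\rangle>0$, $\langle g,q\rangle=0$ and $\langle g,\omega\rangle=-\|\omega\|^2$.*

*Then the point $\bar p=P_{(\mathcal G\cup\{g\})^\circ}x_0$ satisfies $\bar p-P_X\bar p=s\omega$ for some $s>0$, and $P_{(\mathcal G\cup\{g,\omega\})^\circ}x_0=q$.*

*Proof.* Put $s=\langle g,p\rangle/(\langle g,p\rangle+\|\omega\|^2)\in(0,1]$ and $x=(1-s)p+s(q+\omega)$. Then $x\in\mathcal G^\circ$, $x$ is orthogonal to $g$ and to $\mathcal G_0$, and $x_0-x\in sg+\operatorname{cone}\mathcal G_0$. Lemma 2.2 gives $\bar p=x$. The same lemma gives the second assertion, because $q$ is orthogonal to $g$, $\omega$ and $\mathcal G_0$. □

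## 3. Main results

### 3.1. Upper bounds

**Theorem 3.1.** *Suppose that Problem (1.1) is affine and $\kappa$-regular, and that $\mathrm{Ind}$ has window $M$. Then, for all $n\ge0$ and $m\ge1$:*

i) *Algorithm 1 satisfies $\|x_{n+M}-x^\dagger\|^2\le(1+\kappa^{-2})^{-1}\|x_n-x^\dagger\|^2$;*

ii) *Algorithm 2 satisfies $\|x_{n+mM}-x^\dagger\|^2\le\big(1+\frac{m^2}{2\kappa^2}\big)^{-1}\|x_n-x^\dagger\|^2$.*

*Proof.* i) Put $b=n+M$. Given $i$, choose $j\in[n,b)$ with $\mathrm{Ind}(j)=i$. Since $\langle S_ix_j,S_ix_b\rangle=\langle g_j,x_b\rangle\le0$, inequality (2.2) gives
$$\|S_ix_b\|^2\le\|S_i(x_j-x_b)\|^2\le\|x_n\|^2-\|x_b\|^2.$$
Now apply (2.1) to $x_b$.

ii) The sets $C_j$ are decreasing subspaces. Hence the increments $\Delta_j=x_j-x_{j+1}$ are mutually orthogonal, and $\langle x_j,x_l\rangle=\|x_l\|^2$ for $j\le l$. If $\mathrm{Ind}(j)=i$, then $S_ix_j\perp S_ix_l$ for every $l>j$. Taking $l=j+1$, we get $\|S_ix_j\|\le\|\Delta_j\|$.

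Put $b=n+mM$ and $w=\frac1m\sum_{l=0}^{m-1}x_{n+lM}$. Given $i$, choose $j_l\in[n+lM,n+(l+1)M)$ with $\mathrm{Ind}(j_l)=i$. Then
$$mS_iw=\sum_lS_ix_{j_l}+S_i\sum_l\ \sum_{n+lM\le j<j_l}\Delta_j.$$
The vectors $S_ix_{j_l}$ are mutually orthogonal, and so are the $\Delta_j$. Therefore
$$m^2\|S_iw\|^2\le2\sum_{n\le j<b}\|\Delta_j\|^2=2(\|x_n\|^2-\|x_b\|^2).$$
Finally, $\langle w,x_b\rangle=\|x_b\|^2$ implies $\|x_b\|\le\|w\|$. Applying (2.1) to $w$ completes the proof. □

In two cases, Algorithm 1 is itself a conjugate gradient method.

**Theorem 3.2.** *Let $N=1$, let the control be cyclic, and let the problem be affine. Assume that either*

i) *$L_0=E$, or*

ii) *$E_1=E$, $T_1=I$ and $x_0\in L_0$.*

*In the setting of Remark 2.1, Algorithm 1 satisfies $x_{2k+1}=\xi_k$, where $\xi_k$ are the Craig iterates of $B=P_{L_0}S_1^*S_1|_{L_0}$. If the problem is $\kappa$-regular, then*
$$\|x_{2k+1}-x^\dagger\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|x_0-x^\dagger\|.$$

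*Proof.* Since $\ker B=\Omega$, the estimate follows from the first assertion, (2.1) and (2.3). We prove the first assertion by induction, starting from $x_1=x_0$. If $x_{2k+1}=\xi_k=0$, both sequences remain zero. So assume that $\xi_k\ne0$.

In case i), the steps with index $0$ change nothing. The nonzero normals up to step $2k+1$ are $\varphi_0,\dots,\varphi_k$. Lemmas 2.2 and 2.3 give $x_{2k+3}=x_{2k+2}=\xi_{k+1}$.

In case ii), $S_1$ is an orthogonal projection. For $j\le k$, write $\psi_j:=S_1\xi_j=\varphi_j-c_j$ with $c_j\perp L_0$. For $l\ne j$ we have $\langle\psi_l,\psi_j\rangle=\langle\varphi_l,\xi_j\rangle=0$, and hence $\langle c_l,c_j\rangle=-\langle\varphi_l,\varphi_j\rangle$.

Let $\omega_j$ be the component of $c_j$ orthogonal to $c_0,\dots,c_{j-1}$, and put $\omega_{-1}=0$. By Lemma 2.3 iii), $c_j\perp\omega_l$ for $l<j-1$, and $\langle c_j,\omega_{j-1}\rangle\ge0$. Thus
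$$\varphi_j\in\psi_j+\omega_j+\operatorname{cone}\{\omega_{j-1}\}.\tag{3.1}$$

We include in the induction hypothesis that $C_{2k+1}=\mathcal G^\circ$, where $\mathcal G=\{\psi_j,\omega_j:j<k\}$. This set is orthogonal to $\xi_k$, $\xi_{k+1}$ and $\omega_k$. By (3.1) and Lemma 2.3 ii), there is $\lambda>0$ such that
$$x_0-\xi_k\in\operatorname{cone}\mathcal G,\qquad x_0-\xi_{k+1}\in\lambda\psi_k+\lambda\omega_k+\operatorname{cone}\mathcal G.$$
Apply Lemma 2.4 with $X=L_0$, $\mathcal G_0=\mathcal G$, $p=\xi_k$, $q=\xi_{k+1}$, $g=\lambda\psi_k$ and $\omega=\lambda\omega_k$. It shows that the next two normals are positive multiples of $\psi_k$ and $\omega_k$, and that $x_{2k+3}=\xi_{k+1}$. □

### 3.2. Two linear equations

The proof of Theorem 3.1 ii) uses the orthogonality of the increments. With half-spaces, an old constraint can become inactive and this orthogonality can fail. We use this to make the iterates oscillate between two subspaces that meet at a small angle.

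Fix $\kappa>3$. Define $\theta\in(0,\pi/4)$ by $2\sin^2\theta=9/\kappa^2$ and put $\tau=\tan\theta$. Then
$$\sin(\theta/2)>\tfrac12\sin\theta>1/\kappa.\tag{3.2}$$
Let $X=\ell^2\oplus\ell^2$. We identify $v\in\ell^2$ with $(v,0)$ and write $v'=(0,v)$. Put
$$V_1=\{v:v\in\ell^2\},\qquad V_2=\{v+\tau v':v\in\ell^2\}.$$
The operator $2I-P_{V_1}-P_{V_2}$ on $X$ is given by a scalar $2\times2$ matrix with eigenvalues $1\pm\cos\theta$. Hence
$$\operatorname{dist}^2(x,V_1)+\operatorname{dist}^2(x,V_2)\ge2\sin^2(\theta/2)\|x\|^2\qquad\forall x\in X.\tag{3.3}$$

Let $\Lambda\subset\mathbb N$ be infinite, and let $\{r_k\}$ be a strictly decreasing positive sequence with
$$r_{k+1}\le(1-9/\kappa^2)\,r_k\qquad\forall k\in\Lambda.\tag{3.4}$$
Choose mutually orthogonal vectors $d_k\in V_1$ of lengths $\delta_k=(r_k^2-r_{k+1}^2)^{1/2}$, and put $p_k=\sum_{j\ge k}d_j$. Since $r_k\to0$, we have $\|p_k\|=r_k$.

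For $k\in\Lambda$, choose $a_k\in[1/2,1)$ such that
$$a_k(1-a_k)\delta_k^2=\tau^2(r_{k+1}^2+a_k^2\delta_k^2).\tag{3.5}$$
Such a number exists by continuity. At $a_k=1$ the left side is smaller than the right side. At $a_k=1/2$ it is at least the right side, because
$$\frac{r_{k+1}^2}{r_k^2}\le\Big(1-\frac9{\kappa^2}\Big)^2\le\frac{1-9/\kappa^2}{1+9/\kappa^2}=\frac{1-\tau^2}{1+3\tau^2}.$$
For $k\notin\Lambda$, put $a_k=0$. Now define
$$v_k=p_{k+1}+a_kd_k,\qquad q_k=\begin{cases}v_k+\tau v_k',&k\in\Lambda,\\ p_{k+1},&k\notin\Lambda,\end{cases}\qquad h_k=p_k-q_k-\beta_kd_{k-1}.$$
Here $\beta_k=(1-a_k)\delta_k^2/\delta_{k-1}^2$ for $k\ge1$, and the last term is absent for $k=0$. Note that $q_k\in V_2$ for $k\in\Lambda$.

**Lemma 3.3.** *These vectors have the following properties.*

a) *$\langle d_j,q_k\rangle$ equals $0$ for $j<k$, $a_k\delta_k^2$ for $j=k$, and $\delta_j^2$ for $j>k$.*

b) *$\langle h_k,p_k\rangle>0$, and $\langle h_j,p_k\rangle=0$ for $j\ne k$.*

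c) *$\langle h_j,q_k\rangle\le0$ for $j\le k$, with equality if $j=k$ or $j\notin\Lambda$.*

d) *Both $p_0-p_k$ and $p_0-q_k-h_k$ belong to $\operatorname{cone}\{d_j:j<k\}$.*

e) *If $\Lambda=\mathbb N$ and $j<k$, then $\langle h_j,h_k\rangle\ge0$ and $\langle h_j,q_k+h_k\rangle\le0$.*

*Proof.* Properties a) and d) follow from the definitions.

The first component of $h_j$ is $(1-a_j)d_j-\beta_jd_{j-1}$. The second is $-\tau v_j'$ if $j\in\Lambda$, and $0$ otherwise. Thus b) follows from the choice of $\beta_j$.

For $j<k$ we have
$$\langle v_j,v_k\rangle=r_{k+1}^2+a_k\delta_k^2\ge\|v_k\|^2.$$
Moreover, $\langle h_j,q_k\rangle$ equals $-\tau^2\langle v_j,v_k\rangle$ if $j,k\in\Lambda$, and $0$ otherwise. The equality $\langle h_k,q_k\rangle=0$ is (3.5) when $k\in\Lambda$, and follows from b) otherwise. This proves c).

Finally, let $\Lambda=\mathbb N$. For $j<k-1$ we have $\langle h_j,h_k\rangle=\tau^2\langle v_j,v_k\rangle\ge0$. By (3.5),
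$$\langle h_{k-1},h_k\rangle\ge\tau^2\|v_k\|^2-(1-a_{k-1})(1-a_k)\delta_k^2=(1-a_k)(a_k+a_{k-1}-1)\delta_k^2\ge0.$$
Also $\langle h_j,q_k+h_k\rangle=-\beta_k\langle h_j,d_{k-1}\rangle\le0$ for $j<k$. □

Now let $N\ge2$, and let $\mathrm{Ind}$ be any mapping that takes each of the values $1$ and $2$ infinitely often. After exchanging these labels if necessary, assume that $1$ occurs before $2$. Let $n_0<n_1<\cdots$ be the steps with index $1$. Let $m_k$ be the number of steps with index $2$ between $n_k$ and $n_{k+1}$, and put $\Lambda=\{k:m_k\ge1\}$.

**Theorem 3.4.** *Let $\kappa>3$, and let $\{r_k\}$ be any strictly decreasing positive sequence satisfying (3.4). Then there are a $\kappa$-regular problem in separable Hilbert spaces, with*
$$L_1=\{0\},\quad L_2=\{0\},\quad L_i=E_i\ \ (i\ne1,2),\quad\Omega=\{0\},$$
*and an initial point for which Algorithm 1 satisfies*
$$\|x_{n_k}-x^\dagger\|=r_k\qquad\forall k\ge0.$$

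*Proof.* By (3.2), we can fix $\eta>0$ so small that
$$\sin(\theta/2)-\eta\ge(1+2\eta)/\kappa.\tag{3.6}$$
Let $E=X\oplus U$, where $U$ has an orthonormal basis $\{e_{k,l}:k\in\Lambda,\ 1\le l<m_k\}$. The space $U$ accommodates repeated uses of index $2$; for the cyclic control it is $\{0\}$.

Choose $t_k>0$ with $\sum_kr_{k+1}^2/t_k^2\le\eta^2$. For $k\in\Lambda$ and $1\le l\le m_k$, put
$$\omega_{k,l}=t_k\sum_{l\le i<m_k}e_{k,i},\qquad s_{k,l}=\frac{a_k\delta_k^2}{a_k\delta_k^2+\|\omega_{k,l}\|^2},$$
$$q_{k,0}=q_k,\qquad q_{k,l}=(1-s_{k,l})q_k+s_{k,l}(p_{k+1}+\omega_{k,l}),\qquad D_{k,l-1}=d_k-\omega_{k,l}.$$
Then $q_{k,m_k}=p_{k+1}$ and $D_{k,m_k-1}=d_k$. Order the pairs $\nu=(k,l)$ with $k\in\Lambda$ and $0\le l<m_k$ lexicographically. They correspond to the successive steps with index $2$. The rest of the proof consists of four claims.

**Claim 1.** There are vectors $f_\nu$ such that $\langle f_\nu,q_\nu\rangle=1$, $\langle f_\nu,q_\mu\rangle=0$ for $\mu\ne\nu$, and
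$$f_\nu\in\operatorname{span}\{D_\mu:\mu\le\nu\},\qquad D_\nu\in\operatorname{cone}\{f_\mu:\mu\le\nu\}.$$

We first check that $\langle D_\nu,q_\mu\rangle$ is positive for $\mu\le\nu$ and zero for $\mu>\nu$. If the pairs have different first entries, or if the second entry of $\mu$ is $0$, this follows from Lemma 3.3 a). In the remaining case, $i\ge1$ and
$$\langle D_{k,l},q_{k,i}\rangle=s_{k,i}\big(\|\omega_{k,i}\|^2-\langle\omega_{k,l+1},\omega_{k,i}\rangle\big),$$
which is positive for $i\le l$ and zero for $i>l$.

We can therefore define $f_\nu$ recursively by
$$D_\nu=\sum_{\mu\le\nu}\langle D_\nu,q_\mu\rangle f_\mu.\tag{3.7}$$
The two inclusions follow at once. The values of $\langle f_\nu,q_\mu\rangle$ follow by induction on $\nu$, on taking inner products in (3.7).

**Claim 2.** Consider the list
$$p_0,\ q_{0,0},\dots,q_{0,m_0-1},\ p_1,\ q_{1,0},\dots,q_{1,m_1-1},\ p_2,\ \dots,\tag{3.8}$$
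where the blocks with $m_k=0$ are empty. Attach the vector $h_k$ to $p_k$ and the vector $f_\nu$ to $q_\nu$. Then each point of the list equals $P_{\mathcal G^\circ}p_0$, where $\mathcal G$ consists of the vectors attached to the preceding points.

Put
$$\mathcal P_k=\{h_j:j<k,\ j\notin\Lambda\}\cup\{f_{j,l}:j<k\}.$$
We have $d_j\in\operatorname{cone}\mathcal P_k$ for all $j<k$. For $j\in\Lambda$, this follows from $d_j=D_{j,m_j-1}$ and Claim 1. For $j\notin\Lambda$, it follows inductively from $d_j=h_j+\beta_jd_{j-1}$. Hence Lemma 3.3 d) gives
$$p_0-p_k\in\operatorname{cone}\mathcal P_k,\qquad p_0-q_k\in h_k+\operatorname{cone}\mathcal P_k.\tag{3.9}$$

The point $p_k$ is orthogonal to $h_j$ and $D_{j,l}$ for $j<k$, and so to all the preceding attached vectors. Lemma 2.2 and (3.9) prove the claim for $p_k$.

The point $q_{k,l}$ is orthogonal to all the preceding $f_\nu$. By Lemma 3.3 b) and c), it satisfies $\langle h_j,q_{k,l}\rangle\le0$ for $j\le k$, with equality if $j=k$ or $j\notin\Lambda$. Thus Lemma 2.2 and (3.9) prove the claim for $l=0$. For $l\ge1$, we use in addition Claim 1 and the identity
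$$p_0-q_{k,l}=(1-s_{k,l})(p_0-q_k)+s_{k,l}(p_0-p_k)+s_{k,l}D_{k,l-1}.$$

**Claim 3.** There are operators $T_1,T_2$ for which Algorithm 1, started at $x_0=p_0$, runs through the list (3.8).

Define $R:U\to X$ by $Re_{k,m_k-1}=p_{k+1}/t_k$ when $m_k\ge2$, and let $R$ vanish on the other basis vectors. Then $\|R\|\le\eta$, and $R\omega_{k,l}=p_{k+1}$ for $1\le l<m_k$.

Choose positive weights with $\sum_k\sigma_k^2\|h_k\|^2\le\eta^2$ and $\sum_\nu\rho_\nu^2\|f_\nu\|^2\le\eta^2$. Define $T_1:E\to E\oplus\ell^2$ and $T_2:E\to X\oplus\ell^2$ by
$$T_1x=\big(x-P_{V_1}x,\ \{\sigma_k\langle x,h_k\rangle\}_k\big),$$
$$T_2x=\big((I-P_{V_2})(P_Xx-RP_Ux),\ \{\rho_\nu\langle x,f_\nu\rangle\}_\nu\big).$$
Put $L_1=\{0\}$ and $L_2=\{0\}$. For $i\ne1,2$, put $L_i=E_i=E$ and $T_i=I$; the steps with these indices change nothing.

The first component of $T_1p_k$ vanishes. So does the first component of $T_2q_{k,l}$ for $l<m_k$, because $P_Xq_{k,l}-RP_Uq_{k,l}$ is a multiple of $q_k\in V_2$. Lemma 3.3 b) and Claim 1 now give
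$$T_1^*T_1p_k=\sigma_k^2\langle h_k,p_k\rangle h_k,\qquad T_2^*T_2q_\nu=\rho_\nu^2f_\nu.$$
At each point of (3.8), the normal is therefore a positive multiple of the attached vector. The claim follows from Claim 2 by induction. In particular, $x_{n_k}=p_k$.

**Claim 4.** The problem is $\kappa$-regular and $\Omega=\{0\}$.

We have $\|T_1\|,\|T_2\|\le1+2\eta$, and
$$\|T_1x\|^2\ge\|P_Ux\|^2+\operatorname{dist}^2(P_Xx,V_1),\qquad\|T_2x\|\ge\operatorname{dist}(P_Xx,V_2)-\eta\|x\|.$$
By (3.3), it follows that
$$\max\{\|T_1x\|,\|T_2x\|\}\ge(\sin(\theta/2)-\eta)\|x\|.$$
Together with (3.6), this proves the claim.

Consequently $x^\dagger=0$ and $\|x_{n_k}-x^\dagger\|=\|p_k\|=r_k$. □

### 3.3. Three subspaces

The preceding example uses small weights inside the transfer mappings. The loss also occurs when every transfer mapping is the identity.

**Theorem 3.5.** *Let $\kappa>3$, and let $0<r_{k+1}\le(1-9/\kappa^2)r_k$ for all $k$. Then there is a $\kappa$-regular problem in a separable Hilbert space, with $N=3$, all $T_i=I$, and closed subspaces $L_0=L_2$, $L_1$, $L_3$, with the following property. For some $x_0\in L_0$, Algorithm 1 with the cyclic control satisfies*
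$$\|x_{4k+1}-x^\dagger\|=r_k\qquad\forall k\ge0.$$

*Proof.* We use Lemma 3.3 with $\Lambda=\mathbb N$. Let $f_k$ be the vectors of Claim 1 above in the case $m_k\equiv1$. Thus $f_k\in\operatorname{span}\{d_0,\dots,d_k\}$, the systems $\{f_k\}$ and $\{q_k\}$ are biorthogonal, and
$$\delta_k^{-2}d_k=\sum_{j<k}f_j+a_kf_k.\tag{3.10}$$
Fix $\eta\in(0,1/2)$ with $\sin(\theta/2)-2\eta\ge1/\kappa$. Let $E=X\oplus U\oplus W$, where $U$ and $W$ now have orthonormal bases $\{u_k\}$ and $\{w_k\}$. We first add components in $W$ and $U$ that make the families $\{h_k\}$ and $\{f_k\}$ orthogonal.

**Claim 1.** There are $b_k\in W$ such that the vectors $H_k=h_k-b_k$ are mutually orthogonal and $\sum_k\|h_k\|^2/\|H_k\|^2\le\eta^2$.

Suppose that $b_0,\dots,b_{k-1}$ form a basis of $\operatorname{span}\{w_0,\dots,w_{k-1}\}$. Take the vector in this span whose inner product with each $b_j$ is $-\langle h_j,h_k\rangle$. Add to it a positive multiple of $w_k$ so large that the resulting vector $b_k$ satisfies $\|b_k\|\ge2^{k+1}\|h_k\|/\eta$.

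**Claim 2.** There are mutually orthogonal vectors $F_k\in\operatorname{span}\{d_j,u_j:j\le k\}$ and positive numbers $\alpha_k,\gamma_k$ such that $P_XF_k=f_k$, $\sum_k\|f_k\|^2/\|F_k\|^2\le\eta^2$, and
$$\delta_k^{-2}d_k=\sum_{j<k}(F_j+\alpha_ju_j)+a_kF_k+\gamma_ku_k.\tag{3.11}$$

We proceed recursively. Given $\gamma_k$, equation (3.11) defines $F_k$, and (3.10) shows that $P_XF_k=f_k$. We have $\langle F_k,u_k\rangle=-\gamma_k/a_k$, while the component of $F_k$ orthogonal to $u_k$ does not depend on $\gamma_k$. Choose $\gamma_k>0$ so large that
$$\|F_k\|\ge2^{k+1}\|f_k\|/\eta\quad\text{and}\quad\|F_k\|^2+\sum_{j<k}\alpha_j\langle F_k,u_j\rangle>0.$$
Then there is $\alpha_k>0$ with
$$\|F_k\|^2+\sum_{j\le k}\alpha_j\langle F_k,u_j\rangle=0.\tag{3.12}$$

To check orthogonality, suppose that $F_0,\dots,F_{k-1}$ are mutually orthogonal. Take the inner product of (3.11) with $F_l$, where $l<k$. By (3.12) for the index $l$, we get $0=a_k\langle F_k,F_l\rangle$. This proves the claim.

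Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the closed spans of $\{H_k\}$ and $\{F_k\}$, respectively. Define
$$L_0=L_2=X,\qquad L_1=(I-\Pi_1)V_1,\qquad L_3=(I-\Pi_2)V_2,\qquad x_0=p_0.$$

**Claim 3.** These subspaces are closed, $\Omega=\{0\}$, and the problem is $\kappa$-regular.

By Claims 1 and 2, $\|\Pi_iv\|\le\eta\|v\|$ for $v\in X$. Hence $I-\Pi_i$ is bounded below on $V_i$, and the subspaces are closed.

Given $x\in E$, write $P_{L_1}x=(I-\Pi_1)v$ with $v\in V_1$. Then $\|v\|\le2\|x\|$, and so
$$\operatorname{dist}(x,V_1)\le\operatorname{dist}(x,L_1)+2\eta\|x\|.$$
The same holds for $V_2$ and $L_3$. Inequality (3.3) remains true on $E$. Therefore
$$\max\{\operatorname{dist}(x,L_1),\operatorname{dist}(x,L_3)\}\ge(\sin(\theta/2)-2\eta)\|x\|\ge\|x\|/\kappa.$$

**Claim 4.** For every $k$, we have $x_{4k+1}=p_k$ and $C_{4k+1}=\mathcal G_k^\circ$, where $\mathcal G_k=\{H_j,b_j,F_j,u_j:j<k\}$.

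This holds for $k=0$ because $p_0\in L_0$. Assume that it holds for $k$, and put $\mathcal P=\{F_j,u_j:j<k\}$. This set is orthogonal to $p_k$, $q_k$, $p_{k+1}$, $u_k$ and $W$. By (3.11) and Lemma 3.3 d),
$$p_0-p_k\in\operatorname{cone}\mathcal P,\qquad p_0-q_k\in H_k+b_k+\operatorname{cone}\mathcal P.\tag{3.13}$$

Since $(I-\Pi_1)p_k\in L_1$ and $\Pi_1p_k\perp L_1$, the normal of step $4k+1$ is $\Pi_1p_k$. By Lemma 3.3 b), it is a positive multiple of $H_k$. We apply Lemma 2.4 to the sets $\mathcal P\subset\mathcal G_k$, with
$$p=p_k,\quad q=q_k,\quad g=H_k,\quad\omega=b_k.$$
The inclusion $q_k+b_k\in\mathcal G_k^\circ$ holds because, for $j<k$, Lemma 3.3 e) gives
$$\langle H_j,q_k+b_k\rangle=\langle h_j,q_k+h_k\rangle\le0,\qquad\langle b_j,q_k+b_k\rangle=-\langle h_j,h_k\rangle\le0.$$
The other hypotheses follow from (3.13) and Lemma 3.3 b) and c). Hence the normal of step $4k+2$ is a positive multiple of $b_k$, and $x_{4k+3}=q_k$.

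In the same way, the normal of step $4k+3$ is $\Pi_2q_k=F_k/\|F_k\|^2$. We apply Lemma 2.4 to the sets $\mathcal P\cup\{H_k,b_k\}\subset\mathcal G_k\cup\{H_k,b_k\}$, with
$$p=q_k,\quad q=p_{k+1},\quad g=\delta_k^2a_kF_k,\quad\omega=\delta_k^2\gamma_ku_k.$$
Here $q$ and $\omega$ are orthogonal to the larger set, while $p$ lies in its polar and is orthogonal to the smaller set. This gives hypothesis i). Hypothesis ii) follows from (3.11) and (3.13). Hypothesis iii) follows from
$$\langle F_k,q_k\rangle=1,\qquad\langle F_k,p_{k+1}\rangle=0,\qquad\langle F_k,u_k\rangle=-\gamma_k/a_k.$$
Hence the normal of step $4k+4$ is a positive multiple of $u_k$, and $x_{4k+5}=p_{k+1}$.

This proves Claim 4, and the theorem follows. □

**Remark 3.6.** The first $n$ steps of either example can be reproduced in dimension at most $n+1$. Put $E'=\operatorname{span}\{x_0,g_0,\dots,g_{n-1}\}$. In Theorem 3.4, restrict the operators to $E'$. In Theorem 3.5, replace each $L_i$ by $L_i\cap E'$. The first $n$ normals do not change, so by Lemma 2.2 neither do $x_0,\dots,x_n$. Inequality (1.2) is preserved, since $\Omega=\{0\}$, the operator norms do not increase, and the distances on its right side do not decrease.

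## 4. Applications

### 4.1. Iteration complexity

Fix $N$ and an index control mapping with window $M$. For $0<\varepsilon<1$ and $j=1,2$, let $\mathcal N_j(\kappa,\varepsilon)$ be the least $n$ such that Algorithm $j$ satisfies
$$\|x_n-x^\dagger\|\le\varepsilon\|x_0-x^\dagger\|$$
for all $\kappa$-regular affine problems in Hilbert spaces and all initial points.

**Theorem 4.1.** *If $N\ge2$ and $\kappa>3$, then*
$$\frac{\kappa^2-9}{9}\ln\frac1\varepsilon\le\mathcal N_1(\kappa,\varepsilon)\le M\Big\lceil2(\kappa^2+1)\ln\frac1\varepsilon\Big\rceil,\qquad\mathcal N_2(\kappa,\varepsilon)\le M\lceil3\kappa\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil.$$

*Proof.* Apply Theorem 3.4 with $r_k=(1-9/\kappa^2)^k$. We have $\|x_0\|=1$, and $\|x_k\|\ge\|x_{n_k}\|=r_k$ by (2.2). The lower bound follows from $-\ln(1-9/\kappa^2)\le9/(\kappa^2-9)$.

The upper bound for $\mathcal N_1$ follows from Theorem 3.1 i) and $\ln(1+\kappa^{-2})\ge1/(\kappa^2+1)$. By Theorem 3.1 ii), Algorithm 2 at least halves the error in every $M\lceil3\kappa\rceil$ steps. □

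### 4.2. Product space formulation

The equations $T_1x=0$ and $T_2x=0$ can be merged into the single equation $Tx=0$, where $Tx=(T_1x,T_2x)$. On our examples this changes the behavior of Algorithm 1 by even more than Theorem 3.2 predicts.

**Corollary 4.2.** *Let $\kappa>3$ and $\gamma>0$. There are a $\kappa$-regular system of two linear equations and an initial point with the following properties. With $N=2$, $L_0=E$ and the cyclic control, the relative error of Algorithm 1 after $k$ cycles is exactly $(1-9/\kappa^2)^k$. For the merged equation, its relative error after $2k$ uses of that equation is at most $\gamma^k$.*

*Proof.* Use Theorem 3.4 with the cyclic control and $r_k=(1-9/\kappa^2)^k$. Then $x_{3k}=x_{3k+1}=p_k$ and $U=\{0\}$. Moreover,
$$\|T^*T-(2I-P_{V_1}-P_{V_2})\|\le2\eta^2.$$
The polynomial $\pi(t)=((1-t)^2-\cos^2\theta)/\sin^2\theta$ satisfies $\pi(0)=1$ and annihilates $2I-P_{V_1}-P_{V_2}$. Since $\eta$ may be taken arbitrarily small, we can arrange that $\|\pi(T^*T)\|\le\gamma$. Now use Theorem 3.2 i) and the minimizing property of Craig's method with the polynomial $\pi^k$. □

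### 4.3. Split common zero point problem

Let $A_i$ be the subdifferential of the indicator function of $L_i$. It is maximal monotone, and its resolvent is $P_{L_i}$ for every positive parameter. For these operators, Algorithm 4 of [12] is our Algorithm 1. So are Algorithms 3 and 6 of [12] when their enlargement parameters $\varepsilon_n$ vanish. Theorems 3.4 and 3.5 therefore apply to these algorithms for every choice of the resolvent parameters $\mu_n>0$.

## 5. Numerical illustration

The errors in our examples are known exactly, so no simulation is needed. Table 1 evaluates the bounds proved above for the cyclic control and $\varepsilon=10^{-4}$.

**Table 1.** Number of cycles needed to reach relative error $10^{-4}$

| Algorithm and $\kappa$-regular affine problem | $\kappa=100$ | $\kappa=1000$ |
|---|---|---|
| Algorithm 1, any single equation | at most 496 | at most 4,952 |
| Algorithm 1, the two equations of Corollary 4.2 | at least 10,225 | at least 1,023,362 |
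| Algorithm 2, any number of equations | at most 4,200 | at most 42,000 |

We do not claim that the numerical constants are optimal. The example in Theorem 3.4 depends on the control sequence, so it gives no lower bound for a control drawn at random after the problem is fixed. For $N=1$, we have not determined the worst-case order outside the two cases of Theorem 3.2.
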